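# Sharp Bounds on the Column Sparsity of Randomized Compressed Sensing Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Nachin [Nac10] proved that deterministic $\ell_1/\ell_1$ recovery from $O(k\log(n/k))$ linear measurements requires column sparsity $\Omega(\log(n/k))$, and conjectured the same for randomized recovery. We prove this conjecture for arbitrary real matrices and any constant success probability, even for the average column sparsity. We also give the tradeoff between the sketch length $m$ and the column sparsity $s$. For $30\le s\le\log(n/k)$, randomized recovery needs $\Omega(sk(n/k)^{1/(2s)})$ rows, and $O(sk(n/k)^{1/(2s-58)})$ rows suffice. The lower bound is therefore tight up to a constant factor in $m$ and an additive constant in $s$.

## 1 Introduction

Can randomness make a short linear sketch cheaper to update? In compressed sensing, a signal $x\in\mathbb R^n$ is stored as its *sketch* $Ax$, where $A$ is an $m\times n$ matrix. Changing one coordinate of $x$ changes one entry of the sketch for every nonzero in the corresponding column of $A$. We would therefore like $A$ to have both few rows and sparse columns.

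The **stable sparse recovery problem**, with the $\ell_p/\ell_p$ guarantee, asks us to compute from $Ax$ a vector $\hat x$ with

$$\|x-\hat x\|_p\le C\cdot \mathrm{Err}_k^p(x),\qquad \mathrm{Err}_k^p(x)=\min_{k\text{-sparse }x'}\|x-x'\|_p. \tag{1}$$

For $p=1$ and constant $C>1$, it can be solved with $O(k\log(n/k))$ rows and $O(\log(n/k))$ nonzeros per column [BGI+08]. Moreover, $\Omega(k\log(n/k))$ rows are necessary, even if $A$ is random and (1) only has to hold with probability $3/4$ for each $x$ [BIPW10].

The main theorem of [Nac10] says that, with this many rows, the column sparsity is also optimal if one matrix must work for all signals. For random matrices, [Nac10] treats zero-one entries and leaves real entries as Conjecture 1. It also asks about the tradeoff between the two parameters.

**This paper proves the conjecture and gives the tradeoff, including its leading constant.**

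### 1.1 Formal definitions and results

Throughout, $n\ge 2k$, $s\ge1$, $C\ge 1$, and logarithms are in base 2.

**Definition 1.** A random matrix with $n$ columns has *column sparsity* $s$ if every column always has at most $s$ nonzero entries. It has *average column sparsity* $s$ if the expected total number of nonzero entries is at most $sn$.

**Definition 2.** A $C$-approximate *randomized $\ell_p/\ell_p$ recovery algorithm* with success probability $\delta>0$ consists of a random real $m\times n$ matrix $A$ and a measurable map $(A,Ax)\mapsto\hat x$. For each fixed $x\in\mathbb R^n$, (1) must hold with probability at least $\delta$. Unless it is specified, $\delta=3/4$.

**Theorem 1.** *If a $C$-approximate randomized $\ell_1/\ell_1$ recovery algorithm has success probability $\delta$, $m$ rows and column sparsity $s$, then*

$$\log\frac nk\le s\left(2\log\Big(1+\frac m{sk}\Big)+\log C+K_\delta\right), \tag{2}$$

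*where $K_\delta$ depends only on $\delta$. If the matrix only has average column sparsity $s$, then (2) holds with $16s/\delta$ in place of $s$.*

The conjecture is a special case.

**Corollary 1.** *For fixed $C$ and $\delta$, if $m=O(k\log(n/k))$, then the column sparsity, and even the average column sparsity, is $\Omega(\log(n/k))$.*

The argument also applies to the Euclidean norm.

**Theorem 2.** *Theorem 1 and Corollary 1 hold for $\ell_2/\ell_2$ recovery, with the coefficient $2$ in (2) replaced by $3/2$.*

In particular, for constant $C$, the $O(\log(n/k))$ column sparsity of the measurement-optimal $\ell_2/\ell_2$ scheme of Nakos and Song [NS19] cannot be improved.

Our last theorem shows that the coefficient 2 in Theorem 1 is best possible.

**Theorem 3.** *For every $\varepsilon\in(0,1]$ and every integer $s\ge30$, there is a $(1+\varepsilon)$-approximate randomized $\ell_1/\ell_1$ recovery algorithm with column sparsity $s$ and*

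$$m=O\big(\varepsilon^{-2}\,sk\,(n/k)^{1/(2s-58)}\big).$$

*The implied constant is absolute.*

**Corollary 2.** *Fix $C>1$, and consider $C$-approximate randomized $\ell_1/\ell_1$ recovery.*

*(a) For integers $30\le s\le\log(n/k)$, the least number of rows at column sparsity $s$ lies between $\Omega(sk(n/k)^{1/(2s)})$ and $O(sk(n/k)^{1/(2s-58)})$. These bounds have the same order when $s\ge\sqrt{\log(n/k)}$.*

*(b) If $m=\lambda k\log(n/k)$ and $\lambda\to\infty$, the least column sparsity with $m$ rows is*

$$\Big(\frac12+o(1)\Big)\frac{\log(n/k)}{\log\lambda}+O(1).$$

### 1.2 Our techniques

The proof in [Nac10] groups $k$-sparse signals by the $sk$ rows that they touch, and compares volumes inside one such subspace. This uses correctness on noise vectors chosen after $A$ is known, which a randomized algorithm does not promise.

For Theorem 1 we keep the grouping, but use a noise distribution that is independent of $A$. It has $t(j+1)$ independent copies of the signal at scale $2^{-j}$, for every $j\ge0$. Because the multiplicities grow linearly, adding one more copy at every scale raises the entropy of the sketch by at most $m/t$. This remains true on average if the additional copies are all drawn from the group of the signal. Those copies form a self-similar noise inside an $sk$-dimensional subspace, where each doubling of the signal reveals at most $sk$ bits. They occur only in the analysis, so they may depend on $A$. We take $t\approx m/(sk)$.

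Geometrically decaying copies of a signal were used in [BIPW10], and mutual information under Gaussian noise in [PW11]. Submodularity of the entropy of sums goes back to [KV83] and [Mad08], and conditionally independent copies are a standard device in that theory [Tao10]. The new steps are Lemmas 2 and 3.

The two logarithms in (2) correspond to the position of a nonzero entry and to its value. For Theorem 3 we give a test that uses both. It makes so few mistakes that the expansion of very small sets of columns is enough to correct them. Here we borrow the tail estimator of [NS19], the link between expansion and $\ell_1$ norms from [BGI+08], and decoding by $\ell_1$ regression over a family of supports, as in [IR13].

### 1.3 Related work

The closest work is [Nac10]. Its argument gives the tradeoff $s\log(m/(sk))=\Omega(\log(n/k))$ for matrices with the $\ell_1$ restricted isometry property (RIP), as recorded by Indyk and Razenshteyn [IR13]. Column sparsity bounds for RIP in other norms are in [NN13] and [AGR16]. These results concern a single matrix that works for all signals. The discussion of known bounds in [NS19] lists none for randomized recovery.

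Larsen, Nelson and Nguyen [LNN15] prove update time lower bounds for randomized streaming algorithms, but these are trivial at constant failure probability. Wang, Wainwright and Ramchandran [WWR10] study particular sparse random ensembles, with noise added to the measurements. In our setting the matrix distribution is arbitrary and the measurements are exact.

## 2 Properties of smoothed entropy

We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. Fix $\eta>0$ and let $G\sim\mathcal N(0,\eta^2I_m)$. For a bounded random vector $Z\in\mathbb R^m$ independent of $G$, put

$$\Phi(Z)=h(Z+G)-h(G)=I(Z;Z+G).$$

All differential entropies below are finite.

**Lemma 1.** *Let $Z,Z',Z''$ be independent bounded random vectors.*

*(a) $0\le\Phi(Z+Z'+Z'')-\Phi(Z+Z')\le\Phi(Z+Z'')-\Phi(Z)$.*

*(b) If $Z$ lies in an affine subspace of dimension $d$ and $a\ge1$, then $\Phi(aZ)\le\Phi(Z)+d\log a$.*

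*(c) $\Phi(Z)\le\frac m2\log(1+\mathbb E\|Z\|_2^2/\eta^2)$.*

*Proof.* The differences in (a) equal $I(Z'';Z+Z'+Z''+G)$ and $I(Z'';Z+Z''+G)$. So (a) is the data processing inequality.

For (b), translate the subspace to the origin and discard the orthogonal part of $G$, which is independent of everything else. In the remaining $d$ dimensions, $aG$ is distributed as $G$ plus an independent Gaussian. Hence $h(aZ+G)\le h(aZ+aG)=h(Z+G)+d\log a$.

Part (c) holds because a Gaussian maximizes entropy for a given second moment. □

Given $Z$ and an integer $t\ge1$, take independent copies $Z^{j,l}$ of $Z$ and define the bounded random vector

$$N=\sum_{j\ge0}2^{-j}\sum_{l=1}^{t(j+1)}Z^{j,l}. \tag{3}$$

**Lemma 2.** *With $Z$ independent of $N$, let $\Delta_j=\Phi(N+2^{-j}Z)-\Phi(N)$. Then $\sum_{j\ge0}\Delta_j\le m/t$.*

*Proof.* Delete $t$ terms at every level $j$ of (3). The remaining sum has $tj$ terms at level $j$, so it is distributed as $N/2$.

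Now restore the deleted terms of levels $0,\dots,J$, one at a time. At every step, $N$ is the current sum plus an independent vector. By Lemma 1(a), restoring a term of level $j$ increases $\Phi$ by at least $\Delta_j$, and the final value is at most $\Phi(N)$. Thus

$$t\sum_{j\le J}\Delta_j\le\Phi(N)-\Phi(N/2)\le m,$$

where the last step is Lemma 1(b). Let $J\to\infty$. □

The next lemma takes the place of the volume argument.

**Lemma 3.** *Let $X$ take finitely many values, and let $Z\in\mathbb R^m$ and $U$ be functions of $X$. Suppose that $Z$ and $-Z$ have the same law, and that given $U=u$, the vector $Z$ lies in an affine subspace of dimension $d(u)$. Let $N$ be as in (3), with $X,N,G$ independent. For an integer $r\ge1$, put $Y=2^rZ+N+G$.*

*Then there is a random vector $Q$, with $(X,Q)$ independent of $(N,G)$, such that*

$$I(X;Q\mid U)\le r\,\mathbb E\,d(U)\qquad\text{and}\qquad I(X;Y\mid U,Q)\le m/t+1.$$

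*Proof.* Let $Z_u$ have the law of $Z$ given $U=u$. Put $W_u=\sum_{j\ge0}2^{-j}Z_u^j$, where the $Z_u^j$ are fresh independent copies of $Z_u$. Take an independent $G'\sim\mathcal N(0,(\eta^2/m)I_m)$, and set

$$Q=2^rZ+W_U+G'.$$

For the first inequality, define $\Phi'$ like $\Phi$, with $G'$ in place of $G$. The vector $2^rW_u$ is distributed as $2^rZ_u+W_u$ plus further independent terms. Also, $W_u$ lies in an affine subspace of dimension $d(u)$. By Lemma 1(a) and (b),

$$I(X;Q\mid U=u)=\Phi'(2^rZ_u+W_u)-\Phi'(W_u)\le\Phi'(2^rW_u)-\Phi'(W_u)\le r\,d(u).$$

For the second inequality, subtract $Q$ from $Y$:

$$\begin{aligned}I(X;Y\mid U,Q)&=h(Y-Q\mid U,Q)-h(N+G)\\&\le h(N+G-W_U-G'\mid U)-h(N+G).\end{aligned}$$

By data processing, removing $G'$ lowers the first entropy on the last line by at most $I(G';G-G')=\frac m2\log(1+1/m)\le1$. Since $N+G$ is symmetric, we may also change the sign of $W_U$. Writing $\mathbb E_u$ for the average over the law of $U$, we obtain

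$$I(X;Y\mid U,Q)\le1+\mathbb E_u\big[\Phi(N+W_u)-\Phi(N)\big].$$

Adding the terms of $W_u$ one at a time and using Lemma 1(a) gives

$$\Phi(N+W_u)-\Phi(N)\le\sum_{j\le J}\big[\Phi(N+2^{-j}Z_u)-\Phi(N)\big]+\Phi(2^{-J-1}W_u).$$

The last term tends to zero as $J\to\infty$, by Lemma 1(c). Conditioning reduces entropy, so $\mathbb E_u\Phi(N+2^{-j}Z_u)\le\Phi(N+2^{-j}Z)$. Hence $I(X;Y\mid U,Q)\le1+\sum_j\Delta_j$, and Lemma 2 finishes the proof. □

## 3 Randomized lower bound for general matrices

This section proves Theorems 1 and 2 and Corollary 1. We need two standard estimates. The first is a form of Fano's inequality.

**Lemma 4.** *Let $\xi,\hat\xi$ take values in a finite set. If $\Pr[\hat\xi=a\mid\xi=a]\ge\beta$ for every possible value $a$ of $\xi$, then $I(\xi;\hat\xi)\ge\beta H(\xi)-1$.*

*Proof.* Let $p$ be the law of $\xi$, and put $q(a\mid\hat a)=\frac12\mathbf 1[a=\hat a]+\frac12p(a)$. Then

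$$H(\xi\mid\hat\xi)\le\mathbb E\log\frac1{q(\xi\mid\hat\xi)}\le1+\mathbb E\Big[\mathbf 1[\xi\ne\hat\xi]\log\frac1{p(\xi)}\Big]\le1+(1-\beta)H(\xi).\qquad\square$$

**Lemma 5.** *If $D>0$ and $R$ is a random subset of $[m]$ with $\mathbb E|R|\le D$, then $H(R)\le D\log(e(1+m/D))$.*

*Proof.* Compare with the distribution that includes each element independently with probability $D/(m+D)$. This gives $H(R)\le D\log(1+m/D)+m\log(1+D/m)$. The second term is at most $D\log e$. □

*Proof of Theorem 1.* In the case of average column sparsity, first replace $s$ by $16s/\delta$. Call a column *light* if it has at most $s$ nonzero entries. In either case, the expected number of columns that are not light is at most $\delta n/16$. Set

$$\ell=\lfloor n/k\rfloor,\qquad t=\lceil m/(sk)\rceil,\qquad r=\lceil\log(20Ct)\rceil,\qquad\beta=\delta/16.$$

**The input.** Choose $k$ disjoint blocks of $\ell$ coordinates. Independently for each $i\in[k]$, let $X_i$ be uniform among the $2\ell$ vectors $\pm e_j$ with $j$ in block $i$. Put $X=\sum_iX_i$.

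Form $\nu$ from independent copies of $X$ as in (3), so that $\|\nu\|_1\le4tk$. With an independent $g\sim\mathcal N(0,I_n)$ and $\eta=\delta/(2n)$, the input is

$$x=2^rX+\nu+\eta g.$$

It is independent of $A$.

By Markov's inequality, $\Pr[\|\eta g\|_1>1]\le\delta/2$. So with probability at least $\delta/2$, the algorithm succeeds and $\|x-2^rX\|_1\le5tk$. In that event,

$$\|2^{-r}\hat x-X\|_1\le2^{-r}(C+1)\,5tk\le k/2.$$

Let $\hat X_i$ be the possible value of $X_i$ closest in $\ell_1$ to block $i$ of $2^{-r}\hat x$. A block with $\hat X_i\ne X_i$ contributes at least 1 to the left side. Hence the expected number of correct blocks is at least $\delta k/4$.

Each column is selected by $X$ with probability at most $1/\ell\le2k/n$. So the expected number of blocks whose selected column is not light is at most $\delta k/8$. By averaging, we can **fix a matrix $A$** for which the expected number of blocks that are correct and select a light column is at least $\delta k/8=2\beta k$.

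**The side information.** Let $T$ be the set of blocks $i$ such that $X_i$ selects a light column and

$$\Pr[\hat X_i=X_i\mid X]\ge\beta.$$

Thus $T$ is a function of $X$ alone. Blocks outside $T$ contribute at most $\beta k$ to the preceding expectation, so

$$\tau:=\mathbb E|T|\ge\beta k.$$

Let $R\subseteq[m]$ be the union of the supports of the columns selected by the blocks in $T$. Then $|R|\le s|T|$. Define

$$U=\big(T,\ (X_i)_{i\notin T},\ R\big).$$

By Lemma 5,

$$H(U)\le k+(k-\tau)\log(2\ell)+s\tau\log\Big(e\Big(1+\frac m{s\tau}\Big)\Big). \tag{4}$$

**The information in the sketch.** Choose a matrix $P=MA$ whose rows are an orthonormal basis of the row space of $A$. The vector

$$Y=Px=2^rPX+P\nu+\eta Pg$$

determines $Ax$, and hence every $\hat X_i$. It has the form required by Lemma 3, in dimension at most $m$, with $Z=PX$.

Given $U$, the vector $AX$ is a known vector plus a vector supported in $R$. So $Z=MAX$ lies in an affine subspace of dimension at most $s|T|$. Lemma 3 now gives $Q$ with

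$$I(X;Q\mid U)\le rs\tau,\qquad I(X;Y\mid U,Q)\le m/t+1\le sk+1. \tag{5}$$

(If $A=0$, a constant $Q$ satisfies (5).)

Given $X$, the vectors $Q$ and $Y$ are independent. Therefore $\Pr[\hat X_i=X_i\mid X,Q]\ge\beta$ whenever $i\in T$. Condition on a value of $(U,Q,X_1,\dots,X_{i-1})$. If $i\in T$, Lemma 4 applies to $X_i$ and $\hat X_i$. If $i\notin T$, then $X_i$ is already determined. Averaging over these values gives

$$I(X_i;Y\mid U,Q,X_{<i})\ge\beta H(X_i\mid U,Q,X_{<i})-1.$$

Sum over $i$, and use the chain rule and (5):

$$H(X\mid U,Q)\le(sk+1+k)/\beta\le3sk/\beta. \tag{6}$$

**Conclusion.** Since $U$ is a function of $X$,

$$k\log(2\ell)=H(X)=H(U)+I(X;Q\mid U)+H(X\mid U,Q).$$

Substitute (4), (5) and (6), cancel $(k-\tau)\log(2\ell)$, and divide by $\tau\ge\beta k$. The result is

$$\log(2\ell)\le s\left(\log\Big(1+\frac m{sk}\Big)+r+\log\frac e\beta+\frac4{\beta^2}\right). \tag{7}$$

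Finally, $2\ell\ge n/k$ and $r\le\log(40C)+\log(1+m/(sk))$. This proves (2) with $K_\delta=\log(40e/\beta)+4/\beta^2$. □

*Proof of Corollary 1.* Suppose $m\le\lambda k\log(n/k)$, and put $u=\log(n/k)/s$. Inequality (2) gives

$$u\le2\log(1+\lambda u)+\log C+K_\delta. \tag{8}$$

For fixed $\lambda$, $C$ and $\delta$, this bounds $u$ by a constant. The average case loses only the factor $16/\delta$. □

*Proof of Theorem 2.* Use the same input, with $r=\lceil\log(10C\sqrt{t/\delta})\rceil$. The summands of the noise are independent and centered, so

$$\mathbb E\|\nu+\eta g\|_2^2=\tfrac{16}9tk+\eta^2n\le3tk.$$

With probability at least $\delta/2$, the algorithm succeeds and the squared norm of the noise is at most $6tk/\delta$. In that event,

$$\|2^{-r}\hat x-X\|_2^2\le4^{-r}(2C)^2\cdot6tk/\delta\le k/4.$$

Choose $\hat X_i$ by Euclidean distance. Each incorrect block contributes at least $1/2$ to the left side, so at least half of the blocks are correct. The rest of the derivation of (7) is unchanged. Now $r\le\frac12\log(1+m/(sk))+\log(20C/\sqrt\delta)$, which gives the coefficient $3/2$. □

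## 4 Randomized upper bound

This section proves Theorem 3 and Corollary 2. Fix $x$, and write $E=\mathrm{Err}^1_k(x)$ and $\kappa=\lceil10^9k/\varepsilon\rceil$.

For a threshold $\theta>0$, let $\psi(z)=\min(|z|/\theta,1)$. For $\theta=0$, let $\psi(z)=\mathbf 1[z\ne0]$. In both cases $\psi$ is subadditive and nondecreasing in $|z|$. The first row of our matrix is used to choose $\theta$.

**Lemma 6.** *From one random linear measurement we can compute $\theta\ge0$ such that, with probability at least $0.95$,*

$$\theta\le\frac{\varepsilon E}{8k}\qquad\text{and}\qquad\sum_j\psi(x_j)\le\kappa. \tag{9}$$

*Proof (using the estimator of [NS19]).* Sample each coordinate independently with probability $1/(100k)$. Let $y_0$ be the sum of the sampled $x_j$, multiplied by independent standard Cauchy variables. Put $\theta=\varepsilon|y_0|/800$.

Let $\mu$ be the sum of the sampled $|x_j|$. Given the sample, $y_0$ is distributed as $\mu$ times a standard Cauchy variable. So $\mu/100\le|y_0|\le100\mu$, except with probability at most $0.013$.

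Except with probability at most $0.02$, none of the $k$ largest coordinates is sampled and the others contribute at most $E/k$ to $\mu$. This gives the first inequality.

The second inequality is trivial if $x$ has at most $10^4k$ nonzeros. Otherwise choose $\theta_*>0$ with $\sum_j\min(|x_j|/\theta_*,1)=10^4k$. The sampled part of this sum has mean 100 and variance at most 100. By Chebyshev's inequality it is at least 1, except with probability at most $0.011$. Then $\mu\ge\theta_*$, so $\theta\ge\varepsilon\theta_*/80000$ and $\sum_j\psi(x_j)\le8\cdot10^8k/\varepsilon$. □

The other rows are independent of the first. From now on we fix $\theta$ satisfying (9).

**The matrix.** Put $d=s-1\ge29$, and let $b$ be the least integer with

$$b\ge2000\kappa/k\qquad\text{and}\qquad b^{2d-56}\ge2400^d\,n/k. \tag{10}$$

The remaining rows form a matrix $B$ with $d$ layers of $b\kappa$ rows each. In layer $l$, column $j$ has one nonzero entry. Its row $\pi_l(j)$ is uniform in that layer, and its value $\alpha_{l,j}$ is uniform in $[1,2]$. All choices are independent.

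Since $d/(2d-56)\le15$, we have $b=O(\varepsilon^{-1}(n/k)^{1/(2s-58)})$. So the total number of rows, $1+db\kappa$, is as claimed in Theorem 3.

**The decoder.** Let $y=Bx$, and put

$$u_l(j)=y_{\pi_l(j)}/\alpha_{l,j},\qquad\varphi(z)=\max(\psi(z),1/b),\qquad f=\kappa b^{-17}.$$

We *flag* column $j$ if there is a layer $l_0$ with

$$|u_{l_0}(j)|>3\theta\qquad\text{and}\qquad\prod_{l\ne l_0}\varphi\big(u_l(j)-u_{l_0}(j)\big)\le6^db^{19-d}. \tag{11}$$

Let $F$ be the set of flagged columns. The output $\hat x$ minimizes $\|y-B\hat x\|_1$ among vectors with at most $f$ nonzero coordinates outside $F$.

For the analysis, let $S=\{j:|x_j|>\theta\}$ and $S_0=\{j:|x_j|>4\theta\}$. By (9), $|S|\le\kappa$.

**Lemma 7.** *With probability at least $0.99$, $|S_0\setminus F|+|F\setminus S|\le f$.*

*Proof.* Fix $j$ and condition on all other columns of $B$. Let $y'_l$ be their contribution to row $\pi_l(j)$, and put

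$$\zeta_l=u_l(j)-x_j=y'_l/\alpha_{l,j}.$$

The variables $\zeta_1,\dots,\zeta_d$ are independent. In one layer, apply $\psi$ to the contribution of the other columns to each row. By subadditivity and (9), these $b\kappa$ values sum to at most $2\kappa$. Therefore

$$\mathbb E\,\psi(\zeta_l)\le\mathbb E\,\psi(y'_l)\le2/b. \tag{12}$$

*Suppose $j\in S_0$.* By (12), $\mathbb E\prod_l\varphi(\zeta_l)\le(3/b)^d$. So, except with probability at most $b^{-18}$,

$$\prod_l\varphi(\zeta_l)\le3^db^{18-d}<1,$$

where the last inequality follows from (10). In this event, choose $l_0$ to minimize $|\zeta_{l_0}|$. Then $|\zeta_{l_0}|\le\theta$, which gives the first condition in (11). The second follows from $\varphi(\zeta_l-\zeta_{l_0})\le2\varphi(\zeta_l)$ and $\varphi(\zeta_{l_0})\ge1/b$. Hence $\mathbb E|S_0\setminus F|\le\kappa b^{-18}$.

*Suppose $j\notin S$.* Fix $l_0$, and condition also on $z=u_{l_0}(j)$, where $|z|>3\theta$. We claim that for $l\ne l_0$ and $0<a<1$,

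$$\Pr[\varphi(u_l(j)-z)\le a]\le16a/b.$$

The event requires $\zeta_l$ to lie within $a\theta$ of $z-x_j$, and $|z-x_j|>2\theta$. It therefore requires $|y'_l|>\theta$, which has probability at most $2/b$ by (12). Given such a value of $y'_l$, the density of $y'_l/\alpha_{l,j}$ is at most $4/|y'_l|$. An interval of length $2a\theta$ then has probability at most $8a$. This proves the claim, including the case $\theta=0$.

It follows that

$$\mathbb E\,\varphi(u_l(j)-z)^{-2}\le1+\int_{1/b}^1 2a^{-3}\,\frac{16a}b\,da\le33.$$

By independence, Markov's inequality and a union bound over $l_0$, column $j$ is flagged with probability at most

$$d\cdot33^d\,(6^db^{19-d})^2\le2400^db^{38-2d}.$$

By (10), $\mathbb E|F\setminus S|\le kb^{-18}$.

One more use of Markov's inequality shows that the conclusion fails with probability at most $2/b<0.01$. □

For a set $J$ of columns, let $\Gamma(J)$ be the set of rows of $B$ that they touch.

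**Lemma 8.** *With probability at least $0.99$, every vector $v$ with at most $2f$ nonzero coordinates outside $S$ satisfies $\|Bv\|_1\ge\frac d4\|v\|_1$.*

*Proof.* Say that $J$ *expands* if $|\Gamma(J)|\ge\frac78d|J|$. For a fixed set of $q\le\kappa$ columns, expose their $dq$ positions in turn. Each repeats an earlier row with conditional probability at most $q/(b\kappa)$. So the set fails to expand with probability at most $2^{dq}(q/(b\kappa))^{dq/8}$.

Since $b\ge4^8$, the probability that some $q$-subset of a given set of $n'$ columns fails to expand is at most

$$\Big(e\,2^{-d}\cdot\frac{n'}\kappa\Big(\frac q\kappa\Big)^{d/8-1}\Big)^q.$$

The factor $(n'/\kappa)(q/\kappa)^{d/8-1}$ is at most 1 in two cases:

- For subsets of $S$, we have $q\le n'\le\kappa$.
- For subsets of $[n]$ of size $q\le16f\le\kappa b^{-16}$, the factor is at most $b^{2d-56}b^{16-2d}$, by (10).

Summing over $q$ shows that all these sets expand with probability at least $0.99$. Assume that they do.

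Let $|J\setminus S|\le2f$. If $|J|\le16f$, then $J$ expands. Otherwise $|J\cap S|\ge\frac78|J|$, and $J\cap S$ expands. In both cases $|\Gamma(J)|\ge\frac34d|J|$.

We finish as in [BGI+08]. Order the support of $v$ by decreasing $|v_i|$, and let $c_i$ be the number of rows that the $i$th column shares with earlier columns. Every prefix satisfies $\sum_{i\le q}c_i\le dq/4$, so summation by parts gives $\sum_ic_i|v_i|\le\frac d4\|v\|_1$. In each row, the first column has coefficient at least 1, and the later ones have coefficient at most 2. Hence

$$\|Bv\|_1\ge\sum_i(d-c_i)|v_i|-2\sum_ic_i|v_i|\ge\tfrac d4\|v\|_1.\qquad\square$$

*Proof of Theorem 3.* Write $p_j=\psi(x_j)$. For a row $\rho$, let $D_\rho$ be the sum of $p_ip_j$ over ordered pairs of distinct columns that touch $\rho$. By (9), $\mathbb E\sum_\rho D_\rho\le d\kappa/b$. So with probability at least $0.99$,

$$\sum_\rho D_\rho\le100\,d\kappa/b. \tag{13}$$

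With probability more than $3/4$, (9), (13) and the conclusions of Lemmas 7 and 8 all hold. Assume that they do.

Let $x^\circ$ be the restriction of $x$ to $S_0\cup(S\cap F)$, and put $w=x-x^\circ$ and $v=\hat x-x^\circ$. Then $w$ vanishes on $S\cap F$, and

$$|w_j|\le4\theta p_j,\qquad\|w\|_1\le E+4\theta k.$$

By Lemma 7, $x^\circ$ is feasible for the decoder, and $v$ has at most $2f$ nonzero coordinates outside $S\cap F$.

Optimality of $\hat x$ gives $\|Bw-Bv\|_1\le\|Bw\|_1$. Since $Bv$ is supported in $R=\Gamma(\operatorname{supp}v)$, this implies

$$\|Bv\|_1\le2\sum_{\rho\in R}|(Bw)_\rho|. \tag{14}$$

If a row $\rho$ is touched by some $i\in S\cap F$, then $w_i=0$ and $p_i=1$. Hence $|(Bw)_\rho|\le8\theta D_\rho$.

There are at most $2fd$ other rows in $R$. For such a row, let $\sigma$ be the sum of $p_j$ over the columns that touch it. Then $D_\rho\ge\sigma^2-\sigma\ge\sigma-1$, so $|(Bw)_\rho|\le8\theta\sigma\le8\theta(1+D_\rho)$.

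Combining Lemma 8 with (13), (14) and $f\le\kappa/b$, we get

$$\|v\|_1\le\frac4d\cdot2\cdot8\theta\Big(2fd+\frac{100d\kappa}b\Big)\le6528\,\frac{\theta\kappa}b\le4\theta k.$$

Thus $\|x-\hat x\|_1\le\|w\|_1+\|v\|_1\le E+8\theta k\le(1+\varepsilon)E$. □

*Proof of Corollary 2.* Write $L=\log(n/k)$.

(a) Theorem 1 gives $1+m/(sk)=\Omega((n/k)^{1/(2s)})$. The bound $m=\Omega(kL)$ of [BIPW10] shows that $m/(sk)=\Omega(1)$, so the term 1 can be dropped. The upper bound is Theorem 3. The ratio of the two bounds is $O(1)\cdot2^{O(L/s^2)}$.

(b) As $\lambda\to\infty$, inequality (8) gives $L/s\le(2+o(1))\log\lambda$. Conversely, let $c>0$ be a small constant depending on $C$, and take

$$s=29+\Big\lceil\frac L{2\log(c\lambda)}\Big\rceil.$$

Once $c\lambda\ge2$, we have $s\le31L$ and $(n/k)^{1/(2s-58)}\le c\lambda$. If $c$ is small enough, Theorem 3 then uses at most $\lambda kL$ rows. □

## 5 Further discussions

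Randomness does change the leading constant. If the volume argument of [Nac10] is run with a Gilbert–Varshamov code of small relative distance $\gamma$, it gives

$$(1-\gamma)\log(n/k)\le s\big(\log(1+m/(sk))+O_{\gamma,C}(1)\big)$$

for deterministic algorithms. In the notation of Corollary 2(b), these algorithms need column sparsity at least $(1-o(1))\log(n/k)/\log\lambda$. When this quantity and $\lambda$ both tend to infinity, randomization saves a factor of at least $2-o(1)$.

Three questions remain open. For fixed $s\ge30$, our bounds place the exponent of $n/k$ between $1/(2s)$ and $1/(2s-58)$. We have not optimized the number 58, and we do not know the exact exponent. The decoder in Theorem 3 searches over supports, and we do not know whether a polynomial time decoder can attain the same tradeoff. Finally, Theorem 1 holds for every $C$, but we have shown it to be sharp only for constant $C>1$.
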